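\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Newton methods for convex polynomials of fixed degree $d$:\\
The randomized oracle exponent is $1/3-\Theta(1/d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

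\begin{abstract}
With a reference function that mimics the objective, a nonlinearly preconditioned Newton method converges in one step. We ask what can be achieved when the shape of the objective has to be learned from its values, gradients and Hessians. We consider convex polynomials of fixed even degree $d\ge4$ in $n$ variables, normalized on a ball that contains a minimizer, with no assumption on conditioning. Every randomized method needs $\Omega(n^{1/3-1/d})$ exact second-order oracle calls to reach an accuracy $\varepsilon\le n^{-d/2}$. Conversely, we give a randomized method that reaches any accuracy $\varepsilon$ with $\cO(n^{1/3-1/(3d)}\log^3(2/\varepsilon))$ calls. At such polynomially small accuracies, the optimal exponent of $n$ is therefore strictly below $1/3$ for every degree, and approaches $1/3$ at the rate $1/d$. The lower bound hides a classical hard function under a random polynomial, and extends to parallel and higher-order methods. The upper bound rests on a new concentration inequality for the Hessian of a convex polynomial at a Gaussian point.
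\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

This paper concerns the problem
\begin{equation}\label{eq:P}\tag{P}
\minimize_{x\in\R^n} f(x),
\end{equation}
where $f$ is a convex polynomial of degree at most $d$, and $d\ge4$ is a fixed even integer. Examples are $\ell_d$ regression and the subproblems of tensor methods \cite{Nes21,ACZ}. Unless $f$ is quadratic, its Hessian is not globally Lipschitz continuous.

To handle such growth, Bodard and Patrinos \cite{BP} apply Newton's method to $\nabla\phi^*\circ\nabla f$, where $\phi$ is a \emph{reference function}. Their step $s^k$ solves
\begin{equation}\label{eq:PN}\tag{PN}
\nabla^2\phi^*(\nabla f(x^k))\,\nabla^2f(x^k)\,s^k=-\nabla\phi^*(\nabla f(x^k)).
\end{equation}
They verify their smoothness assumption for univariate polynomials, and their univariate experiments show iteration counts that vary little with the degree and the starting point. They also observe that the reference function $f(\cdot+x^\star)$ leads to the minimizer $x^\star$ in one step. That function is not available in advance, but a method could try to learn an adequate substitute from the derivatives it evaluates. This raises the question of how well \emph{any} Newton-type method can do on multivariate polynomials. In particular, can the number of evaluations be independent of both the conditioning and the dimension, as it is for quadratics?

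We show that it cannot, and we determine the exponent of the dimension up to $\cO(1/d)$. The following assumption only fixes the units of $x$ and $f$.

\begin{assumption}\label{as:class}
The function $f:\R^n\to\R$ is a convex polynomial of degree at most $d$. It has a minimizer in the Euclidean unit ball, and $f-\min f\le1$ on that ball.
\end{assumption}

An \emph{oracle call} at any $x\in\R^n$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$ exactly. A method is a measurable rule that chooses its queries and its output from the earlier answers and a random seed. For $\varepsilon\in(0,1)$, let $Q_d(n,\varepsilon)$ be the least $N$ such that some method makes at most $N$ calls and, for every $f$ satisfying Assumption~\ref{as:class}, returns $\hat x$ with $f(\hat x)-\min f\le\varepsilon$ with probability at least $2/3$.

\begin{theorem}[Main result]\label{thm:main}
For every even $d\ge4$ there are $c_d,C_d>0$ such that, for all $n\ge2$ and $0<\varepsilon\le n^{-d/2}$,
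\[
c_d\,n^{\frac13-\frac1d}-1\ \le\ Q_d(n,\varepsilon)\ \le\ C_d\,n^{\frac13-\frac1{3d}}\log^3(2/\varepsilon).
\]
The upper bound holds for all $\varepsilon\in(0,1)$.
\end{theorem}

\paragraph{Contributions} Theorem~\ref{thm:main} follows from three results.
\begin{itemize}
\item We prove a lower bound for randomized methods whose hard instances are polynomials (Theorem~\ref{thm:lower}). It covers every way of choosing or adapting a reference function from oracle information. It also covers methods that evaluate $n^p$ function values per round, or all derivatives up to order $p$. These need $\Omega(n^{1/3-(p+1)/(3d)})$ rounds when $p<d-1$ and $\varepsilon\le n^{-d/2}$.
\item We show that the Hessian $A$ of a convex polynomial of fixed degree at a standard Gaussian point satisfies $\|\E A^2\|\le\operatorname{polylog}(n)\|\E A\|^2$ (Theorem~\ref{thm:conc}). This lets us fit an ellipsoidal reference function from very few Hessians (Theorem~\ref{thm:round}).
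\item We use these reference functions in a method whose exponent is below $1/3$ for every fixed degree (Theorem~\ref{thm:upper}). For quartics the exponent is $1/5+\delta$ for any $\delta>0$. Up to $\delta$, this is the exponent known for $\ell_4$ regression with explicit data, here obtained for all convex quartics from oracle access alone.
\end{itemize}
The exact exponent for an individual degree is not determined.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. For a symmetric matrix $M$ we put $M[u,v]=u^\top Mv$, and $\|v\|_M^2=M[v,v]$ if $M\succeq0$. The letter $z$ denotes a standard Gaussian vector in $\R^n$. The Bregman remainder of $f$ at $y$ is
\[
f_y(v)=f(y+v)-f(y)-\ip{\nabla f(y)}{v}.
\]
The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $d$ and, where it appears, on the parameter $\delta$. The algorithms may use these constants.

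\subsection{Related work}

\paragraph{Nonlinear preconditioning and generalized smoothness}
The scheme \eqref{eq:PN} is a second-order version of dual space preconditioning \cite{MPTD,LP}. Other recent Newton methods let the Lipschitz constant of the Hessian grow with the gradient \cite{FMT,Aga}. All of these guarantees involve a smoothness constant of the instance. Ours depend on $f$ only through $n$, $d$ and the logarithm of the normalized accuracy.

\paragraph{Convex polynomials}
Nesterov \cite{Nes21} pointed out the lack of methods designed for general convex polynomials. Slot, Steurer and Wiedmer \cite{SSW} proved solution bounds that make the ellipsoid method run in polynomial time. To our knowledge, the best published oracle bound for the whole class with polylogarithmic dependence on $\varepsilon$ is the cutting-plane bound $\cO(n\log(2/\varepsilon))$ \cite{NY}.

More is known for explicitly given sums of powers. For $\ell_d$ regression, $\widetilde\cO(n^{(d-2)/(3d-2)})$ linear systems suffice \cite{JLS}, following \cite{AKPS,Bul}. Dragomir and Nesterov \cite{DN} precondition sums of squares of positive semidefinite quadratic forms with generalized Lewis weights \cite{Lew}. Our outer scheme borrows iterative refinement from \cite{AKPS} and width reduction from \cite{CKMST}. Our rounding procedure replaces Lewis weights, and its repeated shrinking of a top eigenspace resembles the method of \cite{JY}. Hessians of Gaussian convolutions were used for parallel convex optimization in \cite{JST}.

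\paragraph{Lower bounds}
The chain functions of \cite{ASS,Nes21} give lower bounds for deterministic and span-restricted methods. Extensions to randomized methods \cite{AH,GKNS}, and Nemirovski's $\widetilde\Omega(n^{1/3})$ bound for parallel methods \cite{Nem}, use functions that are locally independent of the directions not yet discovered. A polynomial that is locally independent of a direction is globally independent of it, so this device is unavailable here. For quadratics and gradient queries, randomized lower bounds were obtained from random matrices \cite{Sim,BHSW}. We take from those works the idea of hiding information in Gaussian noise. Our instance is a spiked tensor \cite{RM} whose spikes form a chain.

\subsection{Properties of convex polynomials}

We call $\psi$ \emph{centered} if it is a convex polynomial of degree at most $d$ with $\psi(0)=0$ and $\nabla\psi(0)=0$. Such a function is nonnegative. Every remainder $f_y$ is centered. The next two lemmas are proved in Appendix~\ref{app:add}, and their constants do not depend on $n$.

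\begin{lemma}\label{lem:poly}
Let $\psi$ be centered and $v,w\in\R^n$.
\begin{enumerate}
\item[(i)] We have $\psi(tv)=\sum_{k=2}^d\pi_kt^k$ with $|\pi_k|\lesssim\psi(v)$. Hence $\psi(tv)\lesssim(t^2+t^d)\psi(v)$ for all $t\in\R$.
\item[(ii)] Each of $\psi(w+v)$, $|\ip{\nabla\psi(w)}{v}|$, $\nabla^2\psi(w)[v,v]$ and $\psi_w(v)$ is $\lesssim\psi(w)+\psi(v)$.
\end{enumerate}
\end{lemma}

For a convex polynomial $\psi$ of degree at most $d$ and $\Gamma\in\R^{n\times n}$, define
\begin{equation}\label{eq:avg}
\Psi(\Gamma)=\E\psi(\Gamma z),\qquad B(\Gamma)=\Gamma^\top\E[\nabla^2\psi(\Gamma z)]\,\Gamma.
\end{equation}

\begin{lemma}\label{lem:gauss}
There is $\kappa\ge1$, depending only on $d$, for which the following hold.
\begin{enumerate}
\item[(i)] $\Psi(\Gamma)$ is a nondecreasing function of $\Gamma\Gamma^\top$ in the semidefinite order. The map $X\mapsto\Psi(\Gamma X)$ is convex, with gradient $B(\Gamma)$ at $X=\id$.
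\item[(ii)] For every orthogonal projector $P$,
\[
\tr(PB(\Gamma))\le\kappa\big(\Psi(\Gamma)-\Psi(\Gamma(\id-\tfrac12P))\big),\qquad
\E\nabla^2\psi(\Gamma z)[\Gamma Pz,\Gamma Pz]\le\kappa\tr(PB(\Gamma)).
\]
\item[(iii)] If $\psi$ is centered, then $\Psi(\Gamma)\le\tr B(\Gamma)\le\kappa\Psi(\Gamma)$.
\end{enumerate}
\end{lemma}

\section{Lower bound}\label{sec:lower}

We work in a more general model. In each \emph{round}, a method chooses at most $b$ points and receives the exact values of $f$ at these points. A partial derivative of order at most $p$ is determined by the values of $f$ on a grid of $(d+1)^p$ points in an affine coordinate subspace. Thus one round with $b=(d+1)^pn^p$ simulates an evaluation of all derivatives up to order $p$.

\begin{theorem}\label{thm:lower}
For every even $d\ge4$ there is $c>0$ with the following property. Let $b\ge1$. Suppose that a randomized method uses $N$ rounds of at most $b$ values and, for every $f$ satisfying Assumption~\ref{as:class}, finds an $\varepsilon$-minimizer with probability at least $2/3$. Then
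\begin{equation}\label{eq:lower}
N+1\ \ge\ c\,\min\Big\{\varepsilon^{-\frac2{3d-2}},\ \big(n^{d-1}/b\big)^{\frac1{3d}}\Big\}.
\end{equation}
\end{theorem}

If $\varepsilon\le n^{-d/2}$, then the first term in the minimum is at least $n^{1/3}$. Taking $b=(d+1)^2n^2$ gives the lower bound of Theorem~\ref{thm:main}. Some restriction on $b$ is necessary, since $\cO(n^d)$ values determine $f$ in one round.

\subsection{The hard instance}

Let $u_0,\dots,u_m$ be independent with law $\cN(0,\id/n)$. Let $W$ be an independent standard Gaussian element of the space of symmetric $d$-tensors, equipped with the Frobenius inner product. For small $\mu,\sigma>0$, put
\begin{equation}\label{eq:hard}
f(x)=\underbrace{\sum_{i=1}^m\ip{u_i-u_{i-1}}{x}^d-d\ip{u_0}{x}}_{\text{chain}}
+\underbrace{\mu\|x\|^d+\sigma\ip{W}{x^{\otimes d}}}_{\text{mask}}.
\end{equation}
Every link of the chain affects the value at a generic query. The tensor $W$ hides the effect of the links whose directions are still unknown, and $\mu\|x\|^d$ makes the mask convex. The mask is too small to change the optimal value by more than a constant factor.

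\begin{remark}[Deterministic methods]
Against deterministic methods no mask is needed. The classical resisting oracle \cite{ASS} chooses each new direction orthogonal to all queries made so far, and forces $\Omega(n)$ calls at an accuracy polynomially small in $n$. This applies to \eqref{eq:PN} and its regularized variants for every fixed $\phi$. Randomization is therefore essential to the upper bound in Theorem~\ref{thm:main}.
\end{remark}

\subsection{The information in exact queries}

Exact values at nearby points can be combined to cancel much of the mask, so it is not enough to study the queries one at a time. The values of a form at $x_1,\dots,x_k$ reveal the projection of its coefficient tensor onto the span of the $x_j^{\otimes d}$. The next lemma bounds the projection of an unknown link, however degenerate the configuration of points.

\begin{lemma}\label{lem:span}
Let $\Pi$ be the orthogonal projector onto the span of $x_1^{\otimes d},\dots,x_k^{\otimes d}$. Then
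\[
\E\|\Pi z^{\otimes d}\|_F^2\le(2d-1)!!\,k.
\]
\end{lemma}

It matters that the subspace is spanned by powers. For the line spanned by $\E z^{\otimes d}$, the left-hand side has order $n^{d/2}$. Using Lemma~\ref{lem:span}, we show that the transcript of any method on \eqref{eq:hard} is close in total variation to one that reveals only one link per round.

\section{Learning a reference function}\label{sec:upper}

\subsection{Concentration of the Hessian}

A positive semidefinite matrix polynomial can be far from its mean at almost every point. For example, $zz^\top$ has rank one and mean $\id$, and $\E(zz^\top)^2=(n+2)\id$. The Hessian of a convex polynomial cannot behave in this way.

\begin{theorem}\label{thm:conc}
Let $\psi$ be a convex polynomial of degree at most $d$ on $\R^n$, and let $A=\nabla^2\psi(z)$. Then
\[
\|\E A^2\|\ \lesssim\ (1+\log n)^{d-2}\,\|\E A\|^2.
\]
\end{theorem}

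Combined with spectral truncation, as in \cite{Min}, this gives an estimator for the matrix in \eqref{eq:avg}.

\begin{lemma}\label{lem:est}
Suppose that a bound $a\ge\|B(\Gamma)\|$ with $a>0$ is given, and let $\eta,\zeta\in(0,1)$. From
$s\lesssim\eta^{-2}(1+\log n)^{d-2}\log(2n/\zeta)$ independent samples $X_j=\Gamma^\top\nabla^2\psi(\Gamma z_j)\Gamma$, one can form $\widehat B$ such that
\[
\bP\big(\|\widehat B-B(\Gamma)\|\le\eta a\big)\ge1-\zeta.
\]
Moreover, $0\preceq\widehat B\preceq\frac1s\sum_jX_j$ always holds, even if the given bound is false.
\end{lemma}

\subsection{Rounding}

Fix $\delta\in(0,1)$. From now on we assume that $n$ exceeds a sufficiently large constant depending on $d$ and $\delta$. This loses no generality for \eqref{eq:P}, since dummy variables can be added.

\begin{theorem}\label{thm:round}
Let $\psi$ be centered, let $M\succ0$, and suppose that $\E\psi(M^{-1/2}z)\le n^2$. For $\zeta\in(0,1)$, a randomized procedure $\textsc{Round}(\psi,M)$ evaluates $\lesssim n^\delta\log(2/\zeta)$ Hessians of $\psi$ and returns $M_+\succeq M$ with the following properties.
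\begin{enumerate}
\item[(i)] With probability at least $1-\zeta$, we have $\E_z\psi(M_+^{-1/2}z)\le n$ and
\[
\psi(v)\lesssim\|v\|_{M_+}^2+\|v\|_{M_+}^d\qquad\text{for all }v\in\R^n.
\]
\item[(ii)] For every fixed $h\in\R^n$,
\[
\E\|h\|_{M_+}^2-\|h\|_M^2\lesssim n^\delta\big(\E\psi(M^{-1/2}z)+\psi(h)\big).
\]
\end{enumerate}
\end{theorem}

Part (i) provides a reference function that majorizes $\psi$ globally. Part (ii) says that a vector on which $\psi$ is small does not become too long in the new metric.

The procedure applies Algorithm~\ref{alg:flat} to $\widetilde\psi(v)=\sum_{j=1}^d\psi(jv)$. It starts from $\Gamma=M^{-1/2}$, calls $\textsc{Flatten}(0)$, and returns $M_+=(\Gamma\Gamma^\top)^{-1}$. The parameters are
\[
L=\lceil8/\delta\rceil,\qquad K=n^{3/L},\qquad J=n^{1/L^2},\qquad S=4L^2.
\]
The call $\textsc{Flatten}(l)$ aims at $\|B(\Gamma)\|\le K^l$. A recursion is needed for two reasons. Lemma~\ref{lem:est} only resolves the top of the spectrum of $B(\Gamma)$, and shrinking $\Gamma$ may create new large eigenvalues.

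\begin{algorithm}[ht]
\caption{$\textsc{Flatten}(l)$, acting on the shared matrix $\Gamma$}\label{alg:flat}
\begin{algorithmic}[1]
\STATE If $l=L$, return.
\FOR{$s=1,\dots,S$}
\STATE Set $\theta_s=\frac12K^l(6\kappa)^{s-S}$ and $G_s=n^3J^{-s}$.
\LOOP
\STATE Call $\textsc{Flatten}(l+1)$.
\STATE Form $\widehat B$ by Lemma~\ref{lem:est}, with $a=K^{l+1}$ and $\eta a=\theta_s/2$.
\STATE Let $P$ be the spectral projector of $\widehat B$ for the eigenvalues $\ge\theta_s$.
\STATE If $\tr(P\widehat B)\le G_s$, leave the inner loop. Otherwise set $\Gamma\leftarrow\Gamma(\id-\frac12P)$.
\ENDLOOP
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

At a point $x$ with $f(x)-\min f\ge\Delta>0$, write
\begin{equation}\label{eq:residual}
f(x+h)-f(x)=\Delta\big(\varphi(h)-\ip gh\big),\qquad \varphi=f_x/\Delta,\quad g=-\nabla f(x)/\Delta.
\end{equation}
Some multiple $\bar h$ of the step to a minimizer satisfies $\ip g{\bar h}=1$ and $\varphi(\bar h)\le1$. Algorithm~\ref{alg:step} builds a vector with the same properties, up to a constant, in $T$ pieces. Here $\beta\ge1$ is a constant, provided by Lemma~\ref{lem:poly}(ii), such that
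\begin{equation}\label{eq:beta}
\varphi(y)\le1\ \text{ and }\ \varphi(h)\le1\quad\Longrightarrow\quad|\ip{\nabla\varphi(y)}h|\le\beta.
\end{equation}
Without the inequality constraints, each piece would be a multiple of the Newton-type direction $M^{-1}g$. A piece along which $\varphi$ grows too fast is rejected and yields a cut.

\begin{algorithm}[ht]
\caption{Search direction from learned reference functions}\label{alg:step}
\begin{algorithmic}[1]
\REQUIRE Centered $\varphi$, $g\in\R^n$, $M\succ0$, integers $k_0,T\ge1$. Use $\zeta=1/(4(T+k_0))$.
\STATE For $i=k_0,k_0-1,\dots,1$, set $M\leftarrow\textsc{Round}(2^{1-i}n\varphi,M)$.
\STATE Set $y=0$ and $\cH=\{u:\ip gu=1\}$.
\FOR{$t=0,\dots,T-1$}
\STATE Set $M\leftarrow\textsc{Round}(\frac nT\varphi_y,M)$ and $\cH\leftarrow\cH\cap\{u:\ip{\nabla\varphi(y)}u\le\beta\}$.
\LOOP
\STATE Let $u=\argmin_{w\in\cH}\|w\|_M$ and $h=u/(4\beta T)$.
\STATE If $\varphi_y(h)\le\frac3{4T}$, set $y\leftarrow y+h$ and leave the inner loop.
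\STATE Find $\tau\in(0,1)$ with $\varphi_y(\tau h)=\frac3{4T}$, and let $\xi=\nabla\varphi_y(\tau h)$.
\STATE Cut: $\cH\leftarrow\cH\cap\{w:\ip\xi w\le2\beta\}$.
\ENDLOOP
\ENDFOR
\RETURN $y$
\end{algorithmic}
\end{algorithm}

\begin{definition}\label{def:adm}
An exponent $\alpha\in(0,1/3)$ is admissible for the degree $d$ if
\[
\min\{\alpha-1,\,-k/d\}+\tfrac k2(1-3\alpha)\le-\alpha\qquad\text{for }k=2,\dots,d.
\]
\end{definition}

\begin{lemma}\label{lem:step}
Let $\alpha$ be admissible and $T=\lceil n^\alpha\rceil$. Suppose that the input of Algorithm~\ref{alg:step} satisfies $\E\varphi(M^{-1/2}z)\le2^{k_0}$, and that there is $\bar h$ with
\[
\ip g{\bar h}=1,\qquad\varphi(\bar h)\le1,\qquad\|\bar h\|_M\le1.
\]
Then, with probability at least $1/2$, the algorithm stops after $\lesssim n^\delta Tk_0\log(2Tk_0)$ oracle calls and returns $y$ with $\varphi(y)\le1$ and $\ip gy=1/(4\beta)$.
\end{lemma}

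A fixed multiple of $y$ decreases $f$ by a constant fraction of $\Delta$. Repeating this step gives the upper bound.

\begin{theorem}\label{thm:upper}
Let $d\ge4$ be even, $\alpha$ admissible and $\delta\in(0,1)$. For all $n\ge1$ and $\varepsilon\in(0,1)$,
\[
Q_d(n,\varepsilon)\lesssim n^{\alpha+2\delta}\log^3(2/\varepsilon).
\]
The exponent $\alpha=\frac13-\frac1{3d}-\frac1{3d^2}$ is admissible for every $d$, and $\alpha=\frac15$ is admissible for $d=4$.
\end{theorem}

The choice $\delta=1/(6d^2)$ gives the upper bound of Theorem~\ref{thm:main}.

\begin{remark}[Work between oracle calls]
The method uses matrix arithmetic, symmetric eigendecompositions, convex quadratic programs and roots of univariate polynomials. We count oracle calls in exact arithmetic and make no claim about bit complexity. The constants grow quickly with $d$.
\end{remark}

\section{Conclusion}

For convex polynomials of fixed even degree $d\ge4$ and polynomially small accuracy $\varepsilon\le n^{-d/2}$, the randomized second-order oracle complexity is $n^{1/3-\Theta(1/d)}$. No nonlinear preconditioner that is fixed in advance or learned from the oracle can remove the polynomial dependence on the dimension. Reference functions learned from random Hessians do reduce it from linear to less than a cube root.

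The exact exponent for each degree remains open. For quartics, our results place it between $1/12$ and $1/5$. It is also open whether the logarithms in Theorem~\ref{thm:conc} are needed.

\appendix

\section{Additional results}\label{app:add}

We use repeatedly that all norms are equivalent on the polynomials of degree at most $d$ in one or two variables.

\subsection{Proof of Lemma~\ref{lem:poly}}

\begin{proof}
The polynomial $(s,t)\mapsto\psi(sw+tv)$ takes values in $[0,\psi(w)+\psi(v)]$ on the triangle $s,t\ge0$, $s+t\le1$. Its coefficients are therefore $\lesssim\psi(w)+\psi(v)$ in absolute value. Every quantity in (ii) is a fixed linear combination of these coefficients, or the absolute value of one. Taking $w=0$ gives (i).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}

\begin{proof}
Increasing the covariance adds an independent centered Gaussian vector, so monotonicity follows from Jensen's inequality. Convexity is inherited from $\psi$. The gradient at $X=\id$ is $\E[\Gamma^\top\nabla\psi(\Gamma z)z^\top]$, which equals $B(\Gamma)$ by Gaussian integration by parts. This proves (i).

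Let $\omega(s)=\Psi(\Gamma(\id-P+sP))$. This is an even convex polynomial of degree at most $d$, and
\[
\omega'(1)=\tr(PB(\Gamma)),\qquad\omega''(1)=\E\nabla^2\psi(\Gamma z)[\Gamma Pz,\Gamma Pz].
\]
On $[0,1]$ the derivative $\omega'$ is nonnegative and nondecreasing, so its supremum norm there is $\omega'(1)$. Equivalence of norms gives $\omega'(1)\lesssim\int_{1/2}^1\omega'$ and $\omega''(1)\lesssim\omega'(1)$, which is (ii).

For (iii), take $P=\id$. Then $\omega\ge0$ and $\omega(0)=0$, so $\omega(1)\le\omega'(1)\le\kappa\omega(1)$.
\end{proof}

\subsection{A budget for shrinking steps}

We call the update $\Gamma\leftarrow\Gamma(\id-\frac12P)$, with $P$ an orthogonal projector, a \emph{shrink}. Its \emph{mass} is $\tr(PB(\Gamma))$, evaluated before the update. It has \emph{level} $\theta$ if its mass is at least $\theta\tr P$.

\begin{lemma}\label{lem:budget}
Suppose that $B(\Gamma)\preceq H+\theta\id$, with $H\succeq0$ and $\theta\ge0$. Any finite sequence of shrinks of level $2\kappa\theta$ that starts from $\Gamma$ has total mass at most $2\kappa\tr H$.
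\end{lemma}

\begin{proof}
Let $P_1,P_2,\dots$ be the projectors and let $\mathfrak m$ be the total mass. Put $Z=(\id-\frac12P_1)(\id-\frac12P_2)\cdots$ and $X=(ZZ^\top)^{1/2}$. Then $0\prec X\preceq\id$ and
\[
\tr(\id-X)\le-\log\det X=\log2\sum_i\tr P_i\le\sum_i\tr P_i.
\]
Since $\Psi(\Gamma Z)=\Psi(\Gamma X)$, parts (ii) and (i) of Lemma~\ref{lem:gauss} give
\[
\frac{\mathfrak m}\kappa\le\Psi(\Gamma)-\Psi(\Gamma X)\le\tr\big(B(\Gamma)(\id-X)\big)
\le\tr H+\theta\sum_i\tr P_i\le\tr H+\frac{\mathfrak m}{2\kappa}.\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:span}}

\begin{proof}
View $\Pi$ as an operator on $(\R^n)^{\otimes d}$. By Wick's formula, $\E\ip{z^{\otimes d}}{\Pi z^{\otimes d}}$ is a sum over the $(2d-1)!!$ pairings of the $d$ row indices and $d$ column indices of $\Pi$. It suffices to show that each term is at most $k$.

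The entries of $\Pi$ are invariant under permutations of the row indices, and also of the column indices. A pairing with $l$ pairs among the row indices has $l$ pairs among the column indices. It therefore contributes $\tau=\tr(D^\top\Pi D)$, where $D$ is defined on the standard basis by
\[
De_\gamma=\sum_{\iota\in[n]^l}e_\iota\otimes e_\iota\otimes e_\gamma,\qquad\gamma\in[n]^{d-2l}.
\]
Put $X=\Pi D$. Then $\tau=\|X\|_F^2=\ip XD$. The columns of $X$ lie in the range of $\Pi$, so $X=\sum_{j=1}^kx_j^{\otimes d}w_j^\top$ for some vectors $w_j$. Rearrange the entries of $X$ into the square matrix
\[
\widetilde X_{(\iota,\gamma),(\iota',\gamma')}=X_{(\iota,\iota',\gamma),\gamma'}
=\sum_{j=1}^k\big(x_j^{\otimes(d-l)}\big)_{(\iota,\gamma)}\big(x_j^{\otimes l}\otimes w_j\big)_{(\iota',\gamma')}.
\]
This matrix has rank at most $k$, Frobenius norm $\sqrt\tau$, and trace $\ip XD=\tau$. The trace is at most the sum of the singular values. Hence $\tau\le\sqrt{k\tau}$, that is, $\tau\le k$.
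\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Suppose that \eqref{eq:lower} fails, and put $m=d(N+1)$. By choosing $c$ small, we can make each of
\begin{equation}\label{eq:small}
m^{3d}b\,n^{1-d},\qquad m^3/n,\qquad\varepsilon\,m^{3d/2-1}
\end{equation}
smaller than any prescribed constant depending on $d$. We extend the method arbitrarily to inputs that violate Assumption~\ref{as:class}, still with $N$ rounds of at most $b$ values.

\paragraph{Choice of the instance}
Let $\|W\|$ be the maximum of $|\ip W{v_1\otimes\dots\otimes v_d}|$ over unit vectors $v_i$. It is at most twice the maximum over a $\frac1{2d}$-net of the sphere, and there is such a net with at most $(1+4d)^n$ points. Each of the inner products is Gaussian with variance at most one. A union bound gives a constant $w_d$ such that $\|W\|\le w_d\sqrt n$ with probability at least $0.99$.

The matrix $U=[u_0,\dots,u_m]$ satisfies $\E\|U^\top U-\id\|_F^2=(m+1)(m+2)/n$. By \eqref{eq:small}, its singular values lie in $[\frac12,2]$ with probability at least $0.99$. Let $\mathcal G$ be the intersection of these two events. Define $f$ by \eqref{eq:hard} with
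\[
\rho=2m^{3/2},\qquad\mu=\frac m{2\rho^d},\qquad\sigma=\frac\mu{d\,w_d\sqrt n}.
\]
Note that $\sigma^{-2}\lesssim n\,m^{3d-2}$.

\paragraph{Properties of the instance}
Assume that $\mathcal G$ holds. The Hessian of $\mu\|x\|^d$ is at least $\mu d\|x\|^{d-2}\id$. That of $\sigma\ip W{x^{\otimes d}}$ has norm at most $\mu(d-1)\|x\|^{d-2}$. Hence $f$ is convex. With $t=\|x\|/\rho$, the mask lies between $\frac m4t^d$ and $\frac{3m}4t^d$.

There is a point $x$ with $\ip{u_i}x=m-i$ for all $i$ and $\|x\|\le\rho$. Evaluating $f$ there gives
\begin{equation}\label{eq:minval}
\min f\le m-dm+\tfrac34m\le-2m.
\end{equation}
For $0\le j\le m$, write $-u_0=-u_j+\sum_{i\le j}(u_i-u_{i-1})$ and use $s^d+ds\ge-(d-1)$. This gives, for all $x$,
\begin{equation}\label{eq:chain}
f(x)\ge-(d-1)j-d\ip{u_j}x+\tfrac m4t^d.
\end{equation}

For each $x$ there is a $j$ with $|\ip{u_j}x|\le2\|x\|/\sqrt m=4mt$. Thus $f(x)\ge m(t^d/4-4dt-d)$, which is positive for $t\ge5$. So $f$ has a minimizer in the ball of radius $5\rho$. On that ball $|f|\le V/2$ for a deterministic $V\lesssim m^{3d/2}$. It follows that $f(5\rho\,\cdot)/V$ satisfies Assumption~\ref{as:class}. We run the method on this function and express its queries and its output $\hat x$ in the coordinates of $f$.

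Suppose that the output satisfies
\begin{equation}\label{eq:blind}
\ip{u_{N+1}}{\hat x}\le3\|\hat x\|/\sqrt n.
\end{equation}
By \eqref{eq:small} we have $3d\rho\le\sqrt n$. Then \eqref{eq:chain}, with $j=N+1$ and $t=\|\hat x\|/\rho$, gives
\[
f(\hat x)\ge-(d-1)(N+1)-t+t^d\ge-m.
\]
By \eqref{eq:minval} and \eqref{eq:small}, the normalized error is at least $m/V>\varepsilon$. It remains to show that \eqref{eq:blind} is likely.

\paragraph{The transcript}
Fix the random seed. Put $a_i=u_i-u_{i-1}$ and $F=\sum_{i=1}^ma_i^{\otimes d}$. Let $\Pi_k$ project onto the span of the $d$th tensor powers of all points queried in rounds $1,\dots,k$. Put $\Pi_0=0$ and
\[
D_k=\Pi_k-\Pi_{k-1},\qquad Y_k=D_k(F+\sigma W).
\]
The $D_k$ are mutually orthogonal projectors. A query $x$ in round $k$ receives the answer
\[
\ip{Y_1+\dots+Y_k}{x^{\otimes d}}+\mu\|x\|^d-d\ip{u_0}x.
\]
Through this formula, $D_k$ is a function of $(u_0,Y_1,\dots,Y_{k-1})$, and $\hat x$ is a function of $(u_0,Y_1,\dots,Y_N)$.

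Orthogonal projections of a standard Gaussian vector onto orthogonal subspaces are independent. By induction on $k$, given $U$ and $Y_1,\dots,Y_{k-1}$, the tensor $W-\Pi_{k-1}W$ is therefore standard Gaussian on the symmetric tensors orthogonal to the range of $\Pi_{k-1}$. So, under the true law $\bP$ of $(U,Y_1,\dots,Y_N)$, the conditional law of $Y_k$ is $\cN(D_kF,\sigma^2D_k)$.

\paragraph{Comparison with one link per round}
Define a second law $\bQ$, with the same law of $U$ and the same functions $D_k$ and $\hat x$, under which the conditional law of $Y_k$ is
\[
\cN(D_kF_k,\sigma^2D_k),\qquad F_k=\sum_{i\le k}a_i^{\otimes d}+\sum_{i>k}\E a_i^{\otimes d}.
\]
The tensor $F_k$ depends only on $u_0,\dots,u_k$. Under $\bQ$, the projector $D_k$ is therefore independent of $(u_k,\dots,u_m)$, and $\hat x$ is independent of $u_{N+1}$. In particular, \eqref{eq:blind} has $\bQ$-probability at least $0.99$.

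We have $F-F_k=\sum_{i>k}Z_i$, where $Z_i=a_i^{\otimes d}-\E a_i^{\otimes d}$. These summands are centered and jointly independent of $D_k$ under $\bQ$. Moreover, $Z_i$ and $Z_j$ are independent when $|i-j|\ge2$. Let $a\sim\cN(0,2\id/n)$ be independent of everything else. Then
\[
\E_\bQ\|D_k(F-F_k)\|_F^2\le3\sum_{i>k}\E_\bQ\|D_kZ_i\|_F^2\le3m\,\E_\bQ\|D_ka^{\otimes d}\|_F^2.
\]
The chain rule for relative entropy and Lemma~\ref{lem:span} now give
\begin{align*}
\operatorname{KL}(\bQ\,\|\,\bP)&=\frac1{2\sigma^2}\sum_{k=1}^N\E_\bQ\|D_k(F-F_k)\|_F^2
\le\frac{3m}{2\sigma^2}\,\E_\bQ\|\Pi_Na^{\otimes d}\|_F^2\\
&\le\frac{3m}{2\sigma^2}\,(2d-1)!!\,Nb\,(2/n)^d\lesssim m^{3d}b\,n^{1-d}.
\end{align*}
By \eqref{eq:small} and Pinsker's inequality, the total variation distance between $\bP$ and $\bQ$ is at most $0.1$.

Hence, for every seed, $\mathcal G$ and \eqref{eq:blind} hold together with probability at least $0.87$. On this event the normalized instance satisfies Assumption~\ref{as:class} and the method fails. Averaging over the seed contradicts the assumed failure probability of at most $1/3$.
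\end{proof}

\section{Proofs of Section~\ref{sec:upper}}

\subsection{Proof of Theorem~\ref{thm:conc}}

Put $\ell=1+\log n$. We first bound the Hessian along a linear vector field.

\begin{lemma}\label{lem:linear}
Let $\psi$ be a convex polynomial of degree at most $d$, let $A=\nabla^2\psi(z)$ and $\bar A=\E A$. For every $X\in\R^{n\times n}$,
\[
q(X):=\E A[Xz,Xz]\lesssim\ell\,\tr\Big(\bar A\big(XX^\top+X^\top X+\tfrac1n\|X\|_F^2\id\big)\Big).
\]
\end{lemma}

\begin{proof}
Since $A\succeq0$, the function $\sqrt q$ is a seminorm. Lemma~\ref{lem:gauss}(ii) gives $q(P)\le\kappa\tr(P\bar A)$ for every orthogonal projector $P$.

Suppose first that $X\succeq0$ is nonzero. Let $P_t$ be its spectral projector for the eigenvalues above $t$, and let $w(t)=\tr(P_t\bar A)$. Then $X=\int_0^{\|X\|}P_t\,dt$ and $\int_0^\infty2t\,w(t)\,dt=\tr(\bar AX^2)$. Split the integral at $t_0=\|X\|/\sqrt n$ and use Cauchy--Schwarz:
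\[
\sqrt{q(X)}\lesssim\int_0^{\|X\|}\sqrt{w(t)}\,dt
\le t_0\sqrt{\tr\bar A}+\Big(\int_{t_0}^{\|X\|}\frac{dt}t\Big)^{1/2}\Big(\int_0^\infty t\,w(t)\,dt\Big)^{1/2}.
\]
This proves the claim for $X\succeq0$. Splitting into positive and negative parts proves it for symmetric $X$.

For general $X$, Gaussian integration by parts gives
\[
q(X)=\tr(\bar AXX^\top)+\sum_{i,j,k,l}\E[\partial_i\partial_j\partial_k\partial_l\psi(z)]\,X_{ik}X_{jl}.
\]
The fourth derivative is a symmetric tensor, so the last sum does not change when $X$ is replaced by $X_s=\frac12(X+X^\top)$. Thus $q(X)\le\tr(\bar AXX^\top)+q(X_s)$. The claim follows from $X_s^2\preceq\frac12(XX^\top+X^\top X)$ and $\|X_s\|_F\le\|X\|_F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Put $m=d-2$ and write $z=(z_1+\dots+z_m)/\sqrt m$, with independent standard Gaussian vectors $z_i$. We claim that there is $C=C(d)\ge1$ such that, for $0\le k\le m$ and every $\R^n$-valued $k$-linear function $p=p(z_1,\dots,z_k)$,
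\begin{equation}\label{eq:multi}
\E A[p,p]\le(C\ell)^k\,\|\E A\|\ \E\|p\|^2.
\end{equation}
For $k=0$ the vector $p$ is constant, and \eqref{eq:multi} is clear.

For $k\ge1$, write $p=Xz_k$, where the matrix $X$ is $(k-1)$-linear in $z_1,\dots,z_{k-1}$. Condition on all $z_i$ with $i\ne k$. The function $z_k\mapsto m\psi(z)$ is a convex polynomial with Hessian $A$. Applying Lemma~\ref{lem:linear} to it and removing the conditioning gives
\[
\E A[p,p]\lesssim\ell\ \E\Big(\sum_j\|Xe_j\|_A^2+\sum_j\|X^\top e_j\|_A^2+\sum_{i,j,l}\|n^{-1/2}X_{ij}e_l\|_A^2\Big).
\]
Every vector on the right is $(k-1)$-linear. Their expected squared Euclidean norms add up to $3\E\|X\|_F^2=3\E\|p\|^2$. This proves \eqref{eq:multi} by induction.

Now fix a unit vector $v$ and let $G(z)=\nabla^2\psi(z)v$, a polynomial map of degree at most $m$. Its Hermite expansion gives
\[
v^\top(\E A^2)v=\E\|G(z)\|^2=\sum_{k=0}^m\frac{b_k^2}{k!},\qquad b_k=\|\E D^kG(z)\|_F.
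\]
Take $p=(\E D^kG(z))[z_1,\dots,z_k]$, so that $\E\|p\|^2=b_k^2$. Integrating by parts once in each of $z_1,\dots,z_k$ gives $\E\ip{G(z)}p=m^{-k/2}b_k^2$. On the other hand, $A\succeq0$ and \eqref{eq:multi} give
\[
\E\ip{G(z)}p=\E A[v,p]\le\big(\E A[v,v]\big)^{1/2}\big(\E A[p,p]\big)^{1/2}\le(C\ell)^{k/2}\|\E A\|\,b_k.
\]
Hence $b_k^2\le(Cm\ell)^k\|\E A\|^2$. Summing over $k$ proves the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:est}}

We use the matrix Bernstein inequality \cite[Theorem 1.4]{Tro}. If the $Z_j$ are independent centered symmetric $n\times n$ matrices with $\|Z_j\|\le\tau$ and $\|\sum_j\E Z_j^2\|\le v$, then
\[
\bP\Big(\Big\|\sum_jZ_j\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2v+2\tau t/3}\Big).
\]

\begin{proof}
Theorem~\ref{thm:conc}, applied to $\psi(\Gamma\,\cdot)$, gives $\|\E X_j^2\|\le\lambda a^2$ with $1\le\lambda\lesssim(1+\log n)^{d-2}$. Put $\tau=2\lambda a/\eta$. Obtain $X_j'$ from $X_j$ by replacing each eigenvalue above $\tau$ with $\tau$, and let $\widehat B=\frac1s\sum_jX_j'$. The last assertion of the lemma follows from $0\preceq X_j'\preceq X_j$.

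Since $0\preceq X_j-X_j'\preceq X_j^2/\tau$, we have $\|\E\widehat B-B(\Gamma)\|\le\eta a/2$. Apply the Bernstein inequality to $Z_j=X_j'-\E X_j'$, with $v=s\lambda a^2$ and $t=s\eta a/2$. It gives
\[
\bP\big(\|\widehat B-\E\widehat B\|\ge\eta a/2\big)\le2n\exp\big(-s\eta^2/(11\lambda)\big).
\]
It suffices to take $s=\lceil11\lambda\eta^{-2}\log(2n/\zeta)\rceil$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}

\begin{proof}
In this proof, $\Psi$ and $B$ refer to $\widetilde\psi$. This polynomial is centered, and $\psi\le\widetilde\psi\lesssim\psi$ by Lemma~\ref{lem:poly}(i). One Hessian of $\widetilde\psi$ costs $d$ Hessians of $\psi$.

Shrinks decrease $\Gamma\Gamma^\top$, so $M_+\succeq M$. By Lemma~\ref{lem:gauss}, at all times
\begin{equation}\label{eq:trace}
\tr B(\Gamma)\le\kappa\Psi(\Gamma)\lesssim\E\psi(M^{-1/2}z)\le n^2.
\end{equation}
Since $n$ is large, we may assume that $\tr B(\Gamma)\le n^3=K^L$ at all times and that $K\ge(6\kappa)^S$. Put $G_0=n^3$.

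\paragraph{Behavior with accurate estimates}
Suppose that every estimate so far has the requested accuracy. Consider stage $s$ of $\textsc{Flatten}(l)$, and write $B=B(\Gamma)$. Since $\tr(P\widehat B)\ge\theta_s\tr P$,
\[
\tr(PB)\ge\tr(P\widehat B)-\tfrac12\theta_s\tr P\ge\tfrac12\tr(P\widehat B)\ge\tfrac12\theta_s\tr P.
\]
Thus each shrink made directly by this stage has level $\theta_s/2$ and mass more than $G_s/2$. The thresholds in nested calls are at least $\frac12K^{l+1}(6\kappa)^{-S}\ge\theta_s$, so their shrinks also have level $\theta_s/2$. When the stage ends,
\begin{equation}\label{eq:exit}
B\preceq P\widehat B+\tfrac32\theta_s\id,\qquad P\widehat B\succeq0,\qquad\tr(P\widehat B)\le G_s.
\end{equation}

Apply Lemma~\ref{lem:budget} at the beginning of stage $s$. For $s=1$, use $H=B$ and $\theta=0$. For $s\ge2$, use \eqref{eq:exit} for stage $s-1$, and note that $\theta_s/2=2\kappa\cdot\frac32\theta_{s-1}$. In both cases the total mass of the shrinks in stage $s$ is at most $2\kappa G_{s-1}$. The stage therefore makes at most $4\kappa J$ shrinks directly.

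The recursion has depth $L$, and each call makes at most $S(4\kappa J+1)$ estimates and as many recursive calls. So the total number of estimates is at most
\[
N_0=L\big(S(4\kappa J+1)\big)^L\lesssim n^{1/L}.
\]
At the end of the last stage, $G_S=1/n<\theta_S$ forces $P=0$. Then \eqref{eq:exit} gives $\|B\|\le K^l$. The same bound holds after $\textsc{Flatten}(L)$. Hence the bound $a=K^{l+1}$ supplied to the next estimate is valid.

\paragraph{Probability and cost}
Give each estimate the failure probability $\zeta/N_0$. If the procedure would exceed $N_0$ estimates, stop it and return the current $(\Gamma\Gamma^\top)^{-1}$. By a union bound, with probability at least $1-\zeta$ all estimates are accurate, and the procedure ends normally with $\|B(\Gamma)\|\le1$.

Each estimate has $\eta^{-1}\lesssim K$. The total number of Hessians is therefore
\[
\lesssim n^{1/L}K^2(1+\log n)^{d-1}\log(2/\zeta)\lesssim n^{8/L}\log(2/\zeta)\le n^\delta\log(2/\zeta).
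\]

\paragraph{Proof of (i)}
Suppose that $\|B(\Gamma)\|\le1$. Lemma~\ref{lem:gauss}(iii) gives $\E\psi(\Gamma z)\le\tr B(\Gamma)\le n$.

Let $v=\Gamma e$ with $\|e\|=1$. Define the nonnegative polynomials
\[
q(w)=\nabla^2\psi(\Gamma w)[v,v],\qquad\pi(t,s)=\E q(te+sz).
\]
Then $\sum_{j=1}^dj^2\pi(0,j)=B(\Gamma)[e,e]\le1$. Write $z=z_0e+z_\perp$ with $z_\perp\perp e$, and put $q_j(t)=\E q(te+jz_\perp)$. This univariate polynomial is nonnegative, so $\E|q_j(jz_0)|=\pi(0,j)\le1$. By equivalence of norms, its coefficients are $\lesssim1$ in absolute value. Therefore
\[
0\le\pi(t,j)=\E q_j(t+jz_0)\lesssim1\qquad\text{for }t\in[0,1]\text{ and }j=1,\dots,d.
\]
The polynomial $\pi(t,\cdot)$ has degree at most $d-2$, so interpolation gives $q(te)=\pi(t,0)\lesssim1$. Thus $\psi(v)=\int_0^1(1-t)q(te)\,dt\lesssim1$ whenever $\|v\|_{M_+}=1$. Lemma~\ref{lem:poly}(i) gives the bound for all $v$.

\paragraph{Proof of (ii)}
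A shrink adds $3\Gamma^{-\top}P\Gamma^{-1}$ to $(\Gamma\Gamma^\top)^{-1}$. Whether or not the estimate is accurate, $P\preceq\widehat B/\theta_s$, and $1/\theta_s\lesssim1$. By the last assertion of Lemma~\ref{lem:est}, the conditional expected increase of the squared norm of $h$ caused by one estimate is
\[
\lesssim\E_z\nabla^2\widetilde\psi(\Gamma z)[h,h]\lesssim\Psi(\Gamma)+\widetilde\psi(h)\lesssim\E\psi(M^{-1/2}z)+\psi(h).
\]
Here we used Lemma~\ref{lem:poly}(ii) and \eqref{eq:trace}. There are at most $N_0\lesssim n^\delta$ estimates, which proves (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
We first check the invariants of the algorithm, then bound the metric, and finally count the cuts.

\paragraph{Invariants}
We claim that $\bar h\in\cH$ at all times, and that at the start of iteration $t$
\[
\varphi(y)\le t/T,\qquad\ip gy=t/(4\beta T).
\]
This holds initially. By \eqref{eq:beta}, the constraint added at the start of an iteration retains $\bar h$. Let $h=u/(4\beta T)$ with $u\in\cH$, and let $\tau\in(0,1]$ satisfy $\varphi_y(\tau h)\le\frac3{4T}$. Then
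\[
\varphi(y+\tau h)=\varphi(y)+\tau\ip{\nabla\varphi(y)}h+\varphi_y(\tau h)\le\frac tT+\frac1{4T}+\frac3{4T}=\frac{t+1}T.
\]
With $\tau=1$, this shows that an accepted piece preserves the invariants. For a cut, it shows that \eqref{eq:beta} applies at both $y$ and $y+\tau h$. Since $\xi=\nabla\varphi(y+\tau h)-\nabla\varphi(y)$, we get $\ip\xi{\bar h}\le2\beta$. This proves the claim. In particular, the output has the stated properties whenever the algorithm stops.

\paragraph{Growth of the metric}
Call a run of \textsc{Round} successful if the conclusion of Theorem~\ref{thm:round}(i) holds. Suppose that all earlier runs were successful.

Before the initial run with index $i$, we have $\E_z\varphi(M^{-1/2}z)\le2^i$. Its input $\psi$ thus satisfies $\E_z\psi(M^{-1/2}z)\le2n$ and $\psi(\bar h)\le n$. Success improves the bound $2^i$ to $2^{i-1}$. After the run with $i=1$,
\begin{equation}\label{eq:global}
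\E_z\varphi(M^{-1/2}z)\le1,\qquad\varphi(v)\lesssim1\quad\text{whenever }\|v\|_M\le n^{1/d}.
\end{equation}
Both properties persist as $M$ increases. By Lemma~\ref{lem:poly}(ii), each later input $\psi=\frac nT\varphi_y$ then satisfies $\E_z\psi(M^{-1/2}z)+\psi(\bar h)\lesssim n/T$. Since $n$ is large, the hypothesis of Theorem~\ref{thm:round} holds in all these runs.

By Theorem~\ref{thm:round}(ii), the expected total increase of $\|\bar h\|_M^2$ over the runs whose predecessors were all successful is
\[
\lesssim n^\delta(k_0n+T\cdot n/T)\lesssim k_0n^{1+\delta}.
\]
Some run fails with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ all runs succeed and, at all times,
\begin{equation}\label{eq:energy}
\|\bar h\|_M^2\lesssim k_0n^{1+\delta}.
\end{equation}
We work on this event from now on.

\paragraph{Number of cuts}
Put $r=n^{(1-3\alpha)/2}$. Consider the current $y$ and $M$ in the inner loop. Let $\|v\|_M=1$ and write $\varphi_y(sv)=\sum_{k=2}^d\pi_ks^k$. The latest run of \textsc{Round} gives $\varphi_y(v)\lesssim T/n$. Lemma~\ref{lem:poly}(ii) and \eqref{eq:global} give $\varphi_y(n^{1/d}v)\lesssim1$. Applying Lemma~\ref{lem:poly}(i) at both scales, we obtain
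\[
|\pi_k|\lesssim\min\{n^{\alpha-1},n^{-k/d}\}.
\]
Admissibility of $\alpha$ now gives $\varphi_y(rv)\lesssim1/T$. By Lemma~\ref{lem:poly}(ii), a cut vector $\xi$ therefore satisfies
\[
|\ip\xi{rv}|\lesssim\varphi_y(\tau h)+\varphi_y(rv)\lesssim1/T,
\qquad\text{that is,}\qquad\|\xi\|_{M^{-1}}\lesssim\frac1{Tr}.
\]
By convexity, $\ip\xi{\tau h}\ge\varphi_y(\tau h)=\frac3{4T}$, so $\ip\xi u\ge3\beta$.

Let $u_+$ be the point of least $M$-norm after the cut. Then $\ip\xi{u-u_+}\ge\beta$, and hence $\|u_+-u\|_M\gtrsim Tr$. Since $u$ is the projection of the origin onto a convex set that contains $u_+$,
\[
\|u_+\|_M^2-\|u\|_M^2\ge\|u_+-u\|_M^2\gtrsim(Tr)^2\ge n^{1-\alpha}.
\]
The quantity $\min_{w\in\cH}\|w\|_M^2$ never decreases, because $\cH$ shrinks and $M$ grows. It is at most $\|\bar h\|_M^2$. By \eqref{eq:energy}, the total number of cuts over all iterations is $\lesssim k_0n^{\alpha+\delta}$.

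Each pass through the inner loop costs $\lesssim1$ oracle calls, since $d+1$ values determine the polynomial $\tau\mapsto\varphi_y(\tau h)$. The runs of \textsc{Round} cost $\lesssim(T+k_0)n^\delta\log(2Tk_0)$ calls in total. Adding the two costs proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
After adding dummy variables, we may assume that $n$ is large.

\paragraph{Regularization}
Let $F(x)=f(x)+\frac\varepsilon2\|x\|^2$, with minimizer $x^\star$. Since $\min F\le\min f+\varepsilon/2$, it suffices to minimize $F$ to accuracy $\varepsilon/2$. We start from $x=0$, where $F(0)-\min F\le1$, and accept only steps that decrease $F$. Every iterate, and also $x^\star$, then satisfies $\|x\|^2\le2/\varepsilon$.

Put $M=\frac\varepsilon8\id$, so that $\|x^\star-x\|_M\le1$. For $\Delta\in[\varepsilon/4,1]$, define $\varphi$ and $g$ as in \eqref{eq:residual}, with $F$ in place of $f$. Assumption~\ref{as:class} and equivalence of norms on lines through the origin give $0\le f(w)-\min f\lesssim(1+\|w\|)^d$. Consequently,
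\[
\E\varphi(M^{-1/2}z)=\frac{\E F(x+M^{-1/2}z)-F(x)}\Delta\le2^{k_0}
\]
for an integer $k_0\lesssim\log(2n/\varepsilon)$ that depends only on $n$, $d$ and $\varepsilon$.

\paragraph{One attempt}
An attempt runs Algorithm~\ref{alg:step} on these data, with $T=\lceil n^\alpha\rceil$. It is abandoned if $\cH$ becomes empty or if the number of calls would exceed the bound in Lemma~\ref{lem:step}.

Suppose that $F(x)-\min F\ge\Delta$, and put $h^\star=x^\star-x$. Then $\ip g{h^\star}\ge1+\varphi(h^\star)$. By convexity, $\bar h=h^\star/\ip g{h^\star}$ satisfies the hypotheses of Lemma~\ref{lem:step}. With probability at least $1/2$, the attempt thus returns $y$ with $\varphi(y)\le1$ and $\ip gy=1/(4\beta)$. Lemma~\ref{lem:poly}(i) gives a constant $C\ge1$ such that
\[
F(x+sy)-F(x)\le\Delta\Big(Cs^2-\frac s{4\beta}\Big)\qquad\text{for }s\in[0,1].
\]
The attempt proposes $x+sy$ with $s=1/(8\beta C)$, and the proposal is accepted if it decreases $F$. A successful attempt decreases $F$ by at least $\Delta/\nu$, where $\nu=\lceil64\beta^2C\rceil$.

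\paragraph{Total cost}
Put $\Lambda=\lceil\log_2(2/\varepsilon)\rceil$. For $j=1,\dots,\Lambda$, set $\Delta=2^{-j}$ and perform $\nu$ blocks of $\lceil\log_2(3\nu\Lambda)\rceil$ attempts each. Except with probability $1/(3\nu\Lambda)$, a block either ends with a gap of at most $\Delta$ or decreases $F$ by at least $\Delta/\nu$. So, with probability at least $2/3$, the gap after phase $j$ is at most $2^{-j}$ for every $j$. The final gap is then at most $\varepsilon/2$. The number of oracle calls is
\[
\lesssim\Lambda\log(2\Lambda)\cdot n^\delta Tk_0\log(2Tk_0)
\lesssim n^{\alpha+\delta}(\log n)^2\Lambda^2\log^2(2\Lambda)
\lesssim n^{\alpha+2\delta}\log^3(2/\varepsilon).
\]

\paragraph{Admissible exponents}
Let $\alpha=\frac13-\frac1{3d}-\frac1{3d^2}$ and $\vartheta=\frac12+\frac1{2d}$, so that $\frac12(1-3\alpha)=\vartheta/d$. A minimum is at most any convex combination, so
\[
\min\{\alpha-1,-k/d\}+\frac{k\vartheta}d\le-(1-\vartheta)(1-\alpha)\le-\frac12\Big(1-\frac1d\Big)\cdot\frac23\le-\alpha.
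\]
For $d=4$ and $\alpha=\frac15$, we have $\frac12(1-3\alpha)=\frac15$. The left-hand side in Definition~\ref{def:adm} is at most $-\frac45+\frac35=-\frac15$ for $k\le3$, and equals $-1+\frac45=-\frac15$ for $k=4$.
\end{proof}

\end{document}
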